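\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\TP}{\mathcal{T}_P}
\newcommand{\W}{\mathcal{W}}
\numberwithin{equation}{section}

\begin{document}

\title{Worst-case cardinality estimates for a pruned tree structure algorithm in finite horizon control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree structure algorithm replaces the space grid of Dynamic Programming by the tree of Euler trajectories generated by finitely many controls. It discards each new node that lies within a given tolerance of a stored node of the same level. We ask how many nodes can survive. Consider $N$ time steps, the tolerance $\kappa\Delta t^2$ used for first order accuracy, and vector fields on Euclidean $\R^d$ whose space-time derivatives up to order two are bounded by a given constant. We prove that the logarithm of the number of nodes is at most
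\[
C\min\{d\log N,\ N^{2/3}(\log N)^{1/6}\},
\]
with $C$ independent of $d$. With at least four controls, this order is attained in every dimension by a vector field depending on $N$. Thus the pruned tree is subexponential uniformly in the dimension, while under a Lipschitz bound alone it can be exponential. We obtain the corresponding estimates for every integer order of regularity and every tolerance $\kappa\Delta t^p$ with $p>1$.
\end{abstract}

\section{Introduction}

Dynamic Programming (DP) reduces a finite horizon control problem to a Hamilton--Jacobi--Bellman equation for the value function \cite{BCD}. Solving that equation on a grid has a cost exponential in the dimension $d$ of the state. The tree structure algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS} runs the DP recursion on the discrete trajectories issuing from the initial state. With $M$ controls and $N$ time steps there are $M^N$ of them, whatever $d$ is. The method is made practical by a pruning rule, which drops a new node if it is within a distance $\ep$ of one already stored. It has been combined with model reduction \cite{AS} and extended to state constraints \cite{AFS2}.

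Saluzzi, Alla and Falcone \cite{SAF} analyze the error of the TSA. They obtain first order convergence for semiconcave costs and vector fields with bounded second differences, and they show that pruning with $\ep=\kappa\Delta t^2$ preserves this order. Much less is known about what the pruning saves. A volume argument gives $(C/\ep)^d$ nodes per level, which is worse than $M^N$ in high dimension. A quadratic bound is stated in \cite{SAF} for linear systems, but it does not hold in general (Remark \ref{rmk:linear}). So it is natural to ask: \emph{how large can the pruned tree be, and does the pruning still help when the dimension is arbitrarily large?}

Several related results are available. Deshpande and How \cite{DH} bound the size of a pruned search tree for differentially flat systems, with an exponent that grows with the dimension. Entropy and widths of reachable sets in infinite dimension are estimated, e.g., in \cite{NN,ZFB}. Ferrucci, Perr\'ee and Lyons \cite{FPL} optimize the encoding of an input by iterated integrals over subintervals, and we use an encoding of this kind. However, the entropy of the reachable set does not give the size of the pruned tree (Remark \ref{rmk:packing}). We are not aware of an earlier subexponential, dimension-free bound for this pruning rule on general nonlinear systems.

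Our contribution is the exact worst-case order of $\log|\TP|$, where $\TP$ is the pruned tree. Under the assumptions on the vector field made in \cite{SAF}, with fixed constants, $\ep=\kappa\Delta t^2$ and $M\ge4$, this order is
\[
\min\{d\log N,\ N^{2/3}(\log N)^{1/6}\}.
\]
Hence the curse of dimensionality is present up to $d\approx N^{2/3}(\log N)^{-5/6}$, and there it stops. The bound on second differences, introduced in \cite{SAF} for the error analysis, is responsible for the exponent: with a Lipschitz bound alone the order is $\min\{d\log N,N\}$. Our upper bound holds for every $M\ge2$ and every order of examining the nodes. The lower bound holds for the standard order, with examples that depend on $\Delta t$.

Section \ref{sec:tsa} describes the problem and the algorithm. Section \ref{sec:est} states the estimates for general regularity and tolerance, and proves the upper bound. Section \ref{sec:test} constructs the test problems that prove the lower bound. Section \ref{sec:con} lists some open questions.

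\section{Dynamic Programming on a Pruned Tree}\label{sec:tsa}

We consider the system
\begin{equation}\label{eq}
\dot y(t)=f(y(t),u(t),t),\quad t\in(0,T],\qquad y(0)=x\in\R^d,
\end{equation}
and the cost $\int_0^TL(y,u,t)e^{-\lambda t}\,dt+g(y(T))e^{-\lambda T}$, where $\lambda\ge0$ and $L,g$ are Lipschitz in the state. The controls have already been discretized, and we label them by $U=\{0,\dots,M-1\}$, $M\ge2$. All vector norms are Euclidean, and derivatives carry the corresponding norm of multilinear maps.

For an integer $r\ge1$ and $K>0$, let $\mathcal F_r(d,K)$ be the class of $f:\R^d\times U\times\R\to\R^d$, continuous in $(x,t)$, whose distributional derivatives satisfy
\begin{equation}\label{class}
\|D^k_{x,t}f(\cdot,u,\cdot)\|_{L^\infty}\le K,\qquad k=0,\dots,r,\quad u\in U.
\end{equation}
A field given only for $t\in[0,T]$ can be extended by higher order reflection and a cut-off, which multiplies $K$ by a factor depending on $r$ and $T$.

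In \cite{SAF} the field is bounded, Lipschitz in $(x,t)$, and satisfies
\begin{equation}\label{Cf}
|f(x+z,u,t+\tau)-2f(x,u,t)+f(x-z,u,t-\tau)|\le C_f(|z|^2+\tau^2).
\end{equation}
By mollification and polarization, \eqref{Cf} is equivalent to $\|D^2_{x,t}f\|_{L^\infty}\le C_f$. This is therefore the case $r=2$.

\subsection{The tree and the pruning rule}

Write $h=\Delta t=T/N$ and $t_n=nh$. A node of level $n$ is a word $w=u_0\cdots u_{n-1}\in U^n$. Its position is given by
\[
y(\emptyset)=x,\qquad y(wu)=y(w)+hf(y(w),u,t_n).
\]
We write $u^k$ for $k$ repetitions of the letter $u$.

The pruned tree $\TP=\bigcup_{n=0}^N\TP^n$ starts from $\TP^0=\{\emptyset\}$. Given $\TP^n$, the children $wu$, with $w\in\TP^n$ and $u\in U$, are examined one at a time. The child $wu$ is discarded if
\begin{equation}\label{rule}
|y(wu)-y(w')|\le\ep
\end{equation}
for some $w'$ already stored in $\TP^{n+1}$. Otherwise it is stored. In the \emph{standard order} of \cite{AFS,SAF}, the outer loop runs over the parents as they were stored and the inner loop over the controls. This is the lexicographic order. For any order we have:
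\begin{itemize}
\item[(P1)] every prefix of a stored word is stored;
\item[(P2)] distinct stored words of the same length are more than $\ep$ apart.
\end{itemize}
In the DP recursion, a discarded child is replaced by a stored node satisfying \eqref{rule}. If $V$ and $V^P$ are the values at the root of the full and the pruned tree, Gr\"onwall's lemma gives
\begin{equation}\label{err}
|V-V^P|\le C\ep/\Delta t,
\end{equation}
where $C$ depends only on $T$ and the Lipschitz constants \cite{SAF}.

\begin{rmk}[The linear case]\label{rmk:linear}
Section 3.1 of \cite{SAF} states that $|\TP|=O(N^2)$ for linear systems with scalar control, when $\ep=\kappa h^2$ and $\kappa$ is large enough. The proof chains several applications of \eqref{rule}, which is not a transitive relation. For a counterexample take $\dot y=(u,y_1,y_2)$ in $\R^3$, $U=\{0,1\}$, and controls with three switching times $s_1<s_2<s_3$. The derivatives of $y(T)$ with respect to the $s_i$ are $\pm(1,T-s_i,(T-s_i)^2/2)$. They are independent, so the end points fill an open set. By Gr\"onwall's lemma each end point is within $O(h)$ of a node of $\TP^N$. Hence $|\TP^N|\ge c(\kappa)N^3$ for every $\kappa$.
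\end{rmk}

\section{Cardinality estimate for TSA with Euler discretization}\label{sec:est}

From now on $\ep=\kappa h^p$, with $\kappa>0$ and $p>1$. The positive constants $c,C,N_0$, and those implicit in $\asymp$, depend only on $r,K,M,T,\kappa,p$. In particular they do not depend on $d$. Set
\[
R_N=\begin{cases}N^{\frac p{r+1}}(\log N)^{\frac1{2r+2}}&\text{if }p<r+1,\\[2pt] N&\text{if }p\ge r+1.\end{cases}
\]
Our goal is to show that, for the standard order, $M\ge4$, $N\ge N_0$ and all $d\ge1$,
\begin{equation}\label{main}
\max_{f\in\mathcal F_r(d,K)}\log|\TP|\ \asymp\ \min\{d\log N,\ R_N\}.
\end{equation}
The two inequalities are Theorems \ref{upper} and \ref{lower}.

For the upper bound we count the stored descendants of one node over a short time window. We need two classical tools. The first is the Gaussian width of a finite family $X=(X_w)_{w\in\mathcal A}$ in a Euclidean space,
\[
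\W(X)=\mathbb E\max_{w\in\mathcal A}|\langle\xi,X_w\rangle|,
\]
where $\xi$ is a standard Gaussian vector. It is a seminorm of $X$. Gaussian methods are a familiar source of entropy bounds in Hilbert space; see \cite{V}, and \cite{CKP} for related bounds on convex hulls.

\begin{lemma}\label{gauss}
{\rm(i)} If $|X_w-X_{w'}|\le|X'_w-X'_{w'}|$ for all $w,w'$, then
\[
\W(X)\le2\W(X')+\max_w|X_w|.
\]
{\rm(ii)} If $|X_w-X_{w'}|\ge\delta$ for all $w\ne w'$, then $\log|\mathcal A|\le C\,\W(X)^2/\delta^2$, with $C$ absolute.
\end{lemma}

\begin{proof}
The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{V} gives $\mathbb E\max_w\langle\xi,X_w\rangle\le\W(X')$. For a fixed $w_0$,
\[
\max_w|\langle\xi,X_w\rangle|\le|\langle\xi,X_{w_0}\rangle|+\max_w\langle\xi,X_w\rangle+\max_w\langle-\xi,X_w\rangle,
\]
and (i) follows. Part (ii) is Sudakov's minoration \cite[Theorem 7.4.1]{V}.
\end{proof}

The second tool is the composition rule for Butcher series. Put $z=(x,t)$ and $F_u(z)=(f(x,u,t),1)$, and suppose for now that $f$ is smooth. Let $\Theta$ be the set of rooted trees with at most $r$ vertices, each vertex labelled by a control. (These trees only index Taylor terms.) We denote by $|\theta|$ the number of vertices of $\theta$ and by $\sigma(\theta)$ its symmetry coefficient. If $\theta$ has root label $u$ and branches $\theta_1,\dots,\theta_k$, set $F_\theta=D^kF_u(F_{\theta_1},\dots,F_{\theta_k})$. For $a\in\R^\Theta$ define
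\[
\Phi_\tau(a,z)=z+\sum_{\theta\in\Theta}\frac{\tau^{|\theta|}}{\sigma(\theta)}\,a_\theta F_\theta(z).
\]
Let $e_u\in\R^\Theta$ be the basis vector of the single vertex labelled $u$. If $\tau=qh$, then $\Phi_\tau(e_u/q,\cdot)$ is exactly one Euler step.

\begin{lemma}[\cite{B}, {\cite[Section III.1.4]{HLW}}; see \cite{Mu} for labelled trees]\label{butcher}
There is a product $a*b=a+A(a)b$ on $\R^\Theta$, depending only on $r$ and $M$, such that $\Phi_\tau(a*b,z)$ is the Taylor polynomial of degree $r$, at $\tau=0$, of $\Phi_\tau(b,\Phi_\tau(a,z))$. The matrix $A(a)$ is triangular with unit diagonal. Its row $\theta$ is polynomial in the coordinates $a_{\theta'}$ with $|\theta'|<|\theta|$.
\end{lemma}

For $r=2$ the lemma can be checked directly. In that case $\Phi_\tau(a,z)=z+\tau\sum a_uF_u+\tau^2\sum a_{uv}DF_vF_u$, and
\[
(a*b)_u=a_u+b_u,\qquad(a*b)_{uv}=a_{uv}+b_{uv}+a_ub_v.
\]

We first estimate the remainder in this rule.

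\begin{proposition}\label{defect}
Let $f\in\mathcal F_r(d,K)$ be smooth, $0<\tau\le1$ and $|a|\le R$. The remainder
\[
E(a,b,z)=\Phi_\tau(b,\Phi_\tau(a,z))-\Phi_\tau(a*b,z)
\]
is linear in $b$. With $C$ depending also on $R$,
\[
|E(a,b,z)|\le C\tau^{r+1}|b|,\qquad\|D_aE(a,e_u,z)\|\le C\tau^{r+1}.
\]
\end{proposition}

\begin{proof}
Both terms of $E$ are affine in $b$, and they agree at $b=0$.

The field $F_\theta$ involves derivatives of order at most $|\theta|-1$ of the $F_u$. Its own derivatives up to order $r+1-|\theta|$ are therefore bounded by $C$. So $\tau\mapsto F_\theta(\Phi_\tau(a,z))$ differs from its Taylor polynomial of degree $r-|\theta|$ by at most $C\tau^{r+1-|\theta|}$. We multiply by $\tau^{|\theta|}b_\theta/\sigma(\theta)$, sum over $\theta$ and use Lemma \ref{butcher}. This gives the first estimate.

Next, $\partial_{a_\theta}E(a,e_u,z)$ is the Taylor remainder after degree $r$ of
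\[
\tau\mapsto\tau^{1+|\theta|}\sigma(\theta)^{-1}DF_u(\Phi_\tau(a,z))F_\theta(z).
\]
The factor $DF_u(\Phi_\tau(a,z))$ has bounded $\tau$-derivatives up to order $r-1\ge r-|\theta|$. The remainder is thus at most $C\tau^{1+|\theta|}\tau^{r-|\theta|}$.
\end{proof}

The next proposition is the key estimate. It concerns a window made of $m$ blocks of $q$ steps.

\begin{proposition}\label{window}
Let $f\in\mathcal F_r(d,K)$ and $\ep\le1/2$. Let $q,m,k$ be positive integers with $\tau=qh\le1$ and $k\le\min\{mq,N\}$. Suppose that the words of $\mathcal A\subset U^k$, applied from a common state and time, lead to points more than $\ep$ apart. Then
\begin{equation}\label{pack}
\log|\mathcal A|\le C\Big(m+\log\frac1\ep+\frac{m^2\tau^{2r+2}}{\ep^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Mollification preserves \eqref{class} and, if fine enough, the finitely many strict inequalities in the hypothesis. So we may assume that $f$ is smooth. We write $\Phi=\Phi_\tau$.

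\medskip\noindent\emph{First step (coding the words).}
Start from $|a|\le1$ and apply at most $q$ of the maps
\[
a\mapsto a*(e_u/q)=a+q^{-1}A(a)e_u.
\]
By induction on $|\theta|$, each coordinate $a_\theta$ stays bounded independently of $q$. Hence $|a|\le R$ throughout, with $R=R(r,M)\ge1$. The set $\{\gamma*b:|b|<1\}$ is an open neighbourhood of $\gamma$. By compactness there is a finite set $\Gamma\subset\{|\gamma|\le R\}$ such that every $a$ with $|a|\le R$ can be written $\gamma*b$, with $\gamma\in\Gamma$ and $|b|\le1$. We fix one such factorization for each $a$.

Let $z_0,\dots,z_k$ be the Euler trajectory of a word $u_0\cdots u_{k-1}$. Put $a_0=0$, $\bar z_0=z_0$ and $a^-_{n+1}=a_n*(e_{u_n}/q)$. If $q$ does not divide $n+1$, set $a_{n+1}=a^-_{n+1}$ and $\bar z_{n+1}=\bar z_n$. If it does, we \emph{recentre}:
\[
a^-_{n+1}=\gamma*a_{n+1},\quad\gamma\in\Gamma,\quad|a_{n+1}|\le1,\qquad\bar z_{n+1}=\Phi(\gamma,\bar z_n).
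\]
Then $|a_n|\le R$ for all $n$. The successive elements $\gamma$ form the \emph{code} of the word, and there are at most $|\Gamma|^m$ codes. We restrict attention to the words of $\mathcal A$ with one given code. They all have the same points $\bar z_n$.

\medskip\noindent\emph{Second step (the residual).}
Let $\rho_n=z_n-\Phi(a_n,\bar z_n)$, so that $\rho_0=0$. Since $E$ is linear in $b$,
\begin{equation}\label{rec}
\rho_{n+1}=\rho_n+hH_{n,u_n}(a_n,\rho_n)-\mathbf 1_{\{q\mid n+1\}}E(\gamma,a_{n+1},\bar z_n),
\end{equation}
where
\[
H_{n,u}(a,\rho)=F_u(\Phi(a,\bar z_n)+\rho)-F_u(\Phi(a,\bar z_n))+\tau^{-1}E(a,e_u,\bar z_n).
\]
By Proposition \ref{defect}, $|H_{n,u}|\le C(|\rho|+\tau^r)$. The last term of \eqref{rec} is at most $C\tau^{r+1}$ and occurs at most $kh/\tau$ times. As $kh\le T$, Gr\"onwall's lemma gives $|\rho_n|\le C_1\tau^r$.

On the convex set $\{|a|\le R,\ |\rho|\le C_1\tau^r\}$ we have
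\begin{equation}\label{lip}
|H_{n,u}|\le C\tau^r,\qquad\|D_\rho H_{n,u}\|\le C,\qquad\|D_aH_{n,u}\|\le C\tau^r.
\end{equation}
For the last bound, note that $\|D_a\Phi\|\le C\tau$. Hence $(DF_u(\Phi+\rho)-DF_u(\Phi))D_a\Phi$ is at most $C\tau$ if $r=1$, and at most $C\tau|\rho|$ if $r\ge2$. The term containing $E$ is covered by Proposition \ref{defect}.

\medskip\noindent\emph{Third step (Gr\"onwall's lemma for the width).}
We regard $a_n$ and $\rho_n$ as families indexed by the words. The $a_n$ lie in a fixed ball of $\R^\Theta$, so $\W(a_n)\le C$. For fixed $u$, \eqref{lip} allows us to apply Lemma \ref{gauss}(i) with $X'=C(\rho_n,\tau^ra_n)$. We get
\[
\W\big(H_{n,u}(a_n,\rho_n)\big)\le C\big(\W(\rho_n)+\tau^r\big).
\]
When $u=u_n$ depends on the word, the width is at most the sum of these $M$ widths. The same lemma gives $\W(E(\gamma,a_{n+1},\bar z_n))\le C\tau^{r+1}$. Thus \eqref{rec} yields
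\[
\W(\rho_{n+1})\le(1+Ch)\W(\rho_n)+Ch\tau^r+C\tau^{r+1}\mathbf 1_{\{q\mid n+1\}},
\]
and therefore $\W(\rho_k)\le Ckh\tau^r\le Cm\tau^{r+1}$.

Finally, divide $\{|a|\le R\}$ into at most $(C/\ep)^{|\Theta|}$ cells, on each of which $\Phi(\cdot,\bar z_k)$ varies by at most $\ep/2$. For the words whose $a_k$ lies in one cell, the residuals $\rho_k$ are more than $\ep/2$ apart. By Lemma \ref{gauss}(ii), the logarithm of the number of such words is at most $Cm^2\tau^{2r+2}/\ep^2$. Summing over cells and codes proves \eqref{pack}.
\end{proof}

We can now prove one side of \eqref{main}.

\begin{theorem}\label{upper}
Let $M\ge2$, $d\ge1$, $f\in\mathcal F_r(d,K)$ and $N\ge N_0$. For every order of examining the children,
\[
\log|\TP|\le C\min\{d\log N,\ R_N\}.
\]
\end{theorem}

\begin{proof}
All nodes lie in the ball of radius $KT$ about $x$. By (P2), $|\TP|\le(N+1)(1+2KT/\ep)^d$, which gives the bound $Cd\log N$. If $p\ge r+1$, the other bound follows from $|\TP^n|\le M^n$.

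Let $p<r+1$, and choose
\[
m=\lceil\log N\rceil,\qquad q=\big\lfloor h^{-1}(\ep/\sqrt m)^{1/(r+1)}\big\rfloor.
\]
For large $N$ we have $q\ge1$, $qh\le1$, $mq\le N$ and $N/q\asymp R_N$. The right side of \eqref{pack} is then at most $Cm$.

Let $k\le mq$. By (P1), every word of $\TP^{n+k}$ extends a word of $\TP^n$. By (P2), the stored extensions of one word satisfy the hypothesis of Proposition \ref{window}. Hence $|\TP^{n+k}|\le e^{Cm}|\TP^n|$, and
\[
\log|\TP|\le\log(N+1)+Cm\Big\lceil\frac N{mq}\Big\rceil\le CR_N.\qedhere
\]
\end{proof}

\begin{rmk}[Cost of the algorithm]
Take $r=p=2$. By \eqref{err} and Theorem \ref{upper}, the unmodified TSA approximates the minimum over all $M^N$ control sequences within $O(\Delta t)$, using at most $\exp(CN^{2/3}(\log N)^{1/6})$ evaluations of $f$, $L$, $g$ and of distances. This remains true if \eqref{rule} is tested on all pairs.
\end{rmk}

The other side of \eqref{main} is proved in the next section.

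\begin{theorem}\label{lower}
Let $M\ge4$, $d\ge1$ and $N\ge N_0$. There is a smooth $f\in\mathcal F_r(d,K)$, depending on $N$, for which the standard order gives
\[
\log|\TP|\ge c\min\{d\log N,\ R_N\}.
\]
\end{theorem}

\section{Worst-Case Tests}\label{sec:test}

We analyze three test problems. The first two prove Theorem \ref{lower}, for $d\le N^\delta$ and $d>N^\delta$ respectively, where
\[
p_0=\min\{p-1,1\},\qquad\delta=\frac{p_0}{2r+2}.
\]
The third has only two controls. Throughout, $x=0$ and $N$ is large.

The tests share one ingredient, a field that records the control used in each block of steps. Fix $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Put $c_0=K/(2\max_{k\le r}\|\phi^{(k)}\|_\infty)$. Take integers $q\ge4$ and $J\le N/q$, let $\tau=qh$, and let $0<\beta\le c_0\min\{1,\tau\}^r$. For vectors $v_i$ with $|v_i|\le1$, set
\begin{equation}\label{B}
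B(t)=\beta\sum_{i=0}^{J-1}\phi(t/\tau-i)\,v_i.
\end{equation}
The summands have disjoint supports. So $|B|\le\beta$, and the derivatives of $B$ of orders $0,\dots,r$ are bounded by $K/2$. The sum of $hB(t_n)$ over the $i$-th block, $iq\le n<(i+1)q$, equals $\mu v_i$, where
\[
\mu=h\beta\sum_{n=0}^{q-1}\phi(n/q)\ge\beta\tau/4.
\]

\subsection*{Test 1: Low dimension}

Let $d\le N^\delta$. Take $J=d$, $q=\lfloor N/d\rfloor$, $\beta=c_0\min\{1,\tau\}^r$, and let $(v_i)$ be the standard basis of $\R^d$. Then $\mu\ge cd^{-r-1}\ge cN^{-p_0/2}$. Set $f(x,0,t)=0$, and $f(x,u,t)=B(t)$ for $u\ne0$.

At the last level of the full tree, the coordinates range independently from $0$ to $\mu$, with gaps at most $h\beta$. Since $f$ does not depend on $x$, induction shows that every node of level $n$ is within $n\ep$ of a stored node. So $[0,\mu]^d$ is covered by $|\TP^N|$ cubes of side $2(h\beta+N\ep)\le CN^{-p_0}$. It follows that $|\TP^N|\ge(cN^{p_0/2})^d$, which proves Theorem \ref{lower} in this range.

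\subsection*{Test 2: High dimension}

Let $d>N^\delta$ and $d'=d-3$. A covering argument no longer suffices, and we construct a system whose pruned tree is known exactly. The stored words remain separated at every level after they branch, in the spirit of tree codes \cite{S}. The difficulty is that the standard order prefers runs $0^i1^k$ to words that switch often. We use the controls $2$ and $3$ to move selected nodes just out of reach of \eqref{rule}, so that a new run can start.

\medskip\noindent\emph{Parameters.}
We choose $m,q,\beta$ as above, with $m=O(\log N)$, such that
\begin{equation}\label{par}
2h\beta\le\ep,\qquad\beta\tau\sqrt m\ge64\ep,\qquad Q:=\lceil e^{m/8}\rceil\le q,\qquad N/q\asymp R_N.
\end{equation}
If $p\ge r+1$, take $m=1$, $\beta=\ep/(2h)$, and a constant $q\ge128$ with $2c_0q^r\ge\kappa$.

If $p<r+1$, put $\alpha=1-p/(r+1)$ and $m=\lceil\alpha\log N\rceil$. Let $q$ be the least integer with $c_0(qh)^{r+1}\sqrt m\ge64\ep$, and let $\beta=c_0\tau^r$. Then $q\asymp N^\alpha m^{-1/(2r+2)}$, $\tau\to0$, $Q\le3N^{\alpha/8}$ and $h\beta\le C\ep/q$. So \eqref{par} holds.

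We use $\nu$ windows of $m+2$ blocks, where
\begin{equation}\label{nu}
\nu=\Big\lfloor\frac1{m+2}\min\Big\{\frac Nq,\ \frac{\delta d'\log N}{12}\Big\}\Big\rfloor,\qquad J=\nu(m+2).
\end{equation}
Note that $\nu\to\infty$ as $N\to\infty$, uniformly in $d>N^\delta$.

\medskip\noindent\emph{The words.}
By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. The greedy Gilbert--Varshamov construction therefore gives $\omega(1),\dots,\omega(Q)\in\{0,1\}^m$ at mutual Hamming distance at least $m/4$. For $1\le j\le Q$, define the word of $m+2$ blocks
\[
G_j=\big(2^j1^{q-j}\big)\big(3\,\omega_1(j)^{q-1}\big)\cdots\big(3\,\omega_m(j)^{q-1}\big)\big(3\,1^{q-1}\big).
\]
We use three kinds of words.
\begin{itemize}
\item A \emph{good word} is a concatenation $G_{j_1}\cdots G_{j_\nu}$.
\item An \emph{anchor} is the empty word, or a prefix of a good word that ends in $2$ or $3$.
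\item A \emph{listed word} is a word $\pi0^i1^k$ of length at most $N$, with $\pi$ an anchor and $i,k\ge0$.
\end{itemize}
A listed word determines its anchor. In a good word, each stretch without the letters $2$ and $3$ is constant. Hence all good words are listed, and every prefix of a listed word is listed.

For a word $w$, let $n_*(w)$ count its nonzero letters, and let $n_2(w)$ and $n_3(w)$ count its letters $2$ and $3$. Define its \emph{record} $X(w)\in\R^J$ by
\[
X_i(w)=h\beta\sum_{n:\,u_n\ne0}\phi(n/q-i).
\]
Write $\R^d=\R^3\times\R^{d'}$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the basis of the first factor. For $v_i\in\R^{d'}$ and $0<\eta<1$, the intended position of a listed word is
\[
Y(w)=2\ep\,n_*(w)\mathbf e_1+(1+\eta)\ep\big(n_2(w)\mathbf e_2+n_3(w)\mathbf e_3\big)+\sum_iX_i(w)v_i.
\]
The next lemma stores $J$ records in about $J/\log N$ dimensions. The logarithmic saving is of the same kind as in the coin weighing problem of Erd\H os and R\'enyi \cite{ER}.

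\begin{lemma}\label{sep}
There are $v_0,\dots,v_{J-1}\in\R^{d'}$ with $|v_i|\le1$ such that, for every $\eta\in(0,1)$, distinct listed words $w,w'$ of the same length satisfy $|Y(w)-Y(w')|>\ep$.
\end{lemma}

\begin{proof}
If the anchors coincide, then $n_*(w)\ne n_*(w')$, and the first coordinate separates the two points. If the counts $(n_2,n_3)$ differ, the second or third coordinate does. It remains to treat distinct anchors with equal counts $(n_2,n_3)$.

Write $n_3=l(m+1)+l'$ with $0\le l'\le m$. Each anchor contains the first $m+1$ blocks of the windows $1,\dots,l$, so it determines the indices $j_1,\dots,j_l$. It does not reach window $l+2$. Let $j$ be the number of its letters $2$ in window $l+1$. The data $(j_1,\dots,j_l,j,l')$ determine the anchor:
\begin{itemize}
\item if $j=0$, it ends at the last $3$ of window $l$, or is empty when $l=0$;
\item if $j\ge1$ and $l'=0$, it ends at the $j$-th letter of window $l+1$;
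\item if $l'\ge1$, then $j_{l+1}=j$ and it ends at the $l'$-th letter $3$ of that window.
\end{itemize}
Since $n_2=j_1+\dots+j_l+j$, our two anchors must differ in one of $j_1,\dots,j_l$. In particular $l\ge1$.

Let $Z=X(w)-X(w')$. Since $\phi(0)=0$, the first $l(m+2)-1$ coordinates of each record belong to $\{0,\mu\}$. The corresponding coordinates of $Z$ belong to $\{0,\pm\mu\}$. The number $s$ of nonzero ones is at least $m/4$, and $|Z|^2\ge\mu^2s$. The remaining coordinates of the record of $\pi0^i1^k$ are determined by $l,l',j,i,k$. So there are at most $(N+1)^{10}$ possibilities for $l$ and the remaining coordinates of $Z$.

Choose the $v_i$ independent and centred Gaussian, with covariance $I/(4d')$. We use the standard bounds
\[
\mathbb P(\chi^2_{d'}>4d')\le e^{-d'/2},\qquad\mathbb P(\chi^2_{d'}\le td')\le(et)^{d'/2}.
\]
By the first, all $|v_i|\le1$ except with probability at most $Ne^{-d'/2}$. By \eqref{par} we have $\ep^2/\mu^2\le m/256$, so the second gives
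\[
\mathbb P\Big(\Big|\sum_iZ_iv_i\Big|\le\ep\Big)\le\Big(\frac{4e\ep^2}{\mu^2s}\Big)^{d'/2}\le\Big(\frac m{16s}\Big)^{d'/2}.
\]
The sum of these probabilities over the vectors $Z$ with $s\le\sqrt{d'}$ is at most
\[
(N+1)^{10}(2N+1)^{\sqrt{d'}}\,2^{-d'}.
\]
For $s>\sqrt{d'}$ and large $N$ we have $m/(16s)\le N^{-\delta/3}$. By \eqref{nu}, the sum over these vectors is at most
\[
(N+1)^{10}\,3^J\,N^{-\delta d'/6}\le(N+1)^{10}N^{-\delta d'/15}.
\]
All three failure probabilities tend to zero, uniformly in $d>N^\delta$. Hence a suitable choice exists.
\end{proof}

\noindent\emph{The vector field.}
We use these $v_i$ in \eqref{B}. Since $p>1$, we have $h>\ep$ for large $N$. So the space-time points $\widehat Y(w)=(Y(w),t_{|w|})$ of distinct listed words are more than $\ep$ apart. Let $\chi$ be a smooth function on $\R^{d+1}$, supported in the ball of radius $1/2$, with $\chi(0)=1$. For $u=2,3$ set
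\[
\psi_u(z)=-\eta+2\eta\sum_{w:\ wu\text{ is an anchor}}\chi\big((z-\widehat Y(w))/\ep\big).
\]
For a listed word $w$, the value $\psi_u(\widehat Y(w))$ is $\eta$ if $wu$ is an anchor, and $-\eta$ otherwise. We fix $\eta$ so that $\eta(1+2\ep^{-r}\|\chi\|_{C^r})\le1$. The summands have disjoint supports, so $\psi_u$ and its derivatives up to order $r$ are bounded by $1$. Define
\begin{align*}
f(x,0,t)&=0,\qquad f(x,1,t)=\frac{2\ep}h\,\mathbf e_1+B(t),\\
f(x,u,t)&=f(x,1,t)+\frac\ep h\big(1+\psi_u(x,t)\big)\mathbf e_u,\qquad u=2,3.
\end{align*}
Any further control acts like the control $1$. The norms in \eqref{class} are at most $K/2+4\ep/h$, so $f\in\mathcal F_r(d,K)$ for large $N$.

\begin{proposition}\label{exact}
For this field and the standard order, $\TP$ is exactly the set of listed words.
\end{proposition}

\begin{proof}
In a listed word, every prefix ending in $2$ or $3$ is an anchor. By induction on the length, $y(w)=Y(w)$ for all listed words.

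Suppose that the claim holds at level $n<N$. Every listed word of length $n+1$ is then the child of a stored word. We check that each unlisted child of a stored word $w=\pi0^i1^k$ is within $\ep$ of a lexicographically earlier listed word of length $n+1$.
\begin{itemize}
\item The child $w1$ is always listed.
\item The child $w0$ is listed if $k=0$. If $k\ge1$, the listed word $\pi0^{i+1}1^k$ precedes it, at distance $h|B(t_n)-B(t_{n-k})|\le2h\beta\le\ep$.
\item For $u=2,3$, the child $wu$ is either an anchor, and so is listed, or it is at distance $(1-\eta)\ep$ from the earlier word $w1$.
\item For $u\ge4$ we have $y(wu)=y(w1)$.
\end{itemize}
We now argue by induction along the lexicographic order. A listed child is stored, because only listed words have been stored before it and Lemma \ref{sep} applies. An unlisted child is discarded, because the earlier listed word found above has already been stored.
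\end{proof}

In particular, all $Q^\nu$ good words are stored. By \eqref{par} and \eqref{nu},
\[
\log|\TP|\ge\nu m/8\ge c\min\{R_N,\ d\log N\}.
\]
Together with Test 1, this proves Theorem \ref{lower}. \hfill$\Box$

\subsection*{Test 3: A linear system with two controls}

If the order of examination is left free, neither the nonlinear terms $\psi_u$ nor the extra controls are needed.

\begin{proposition}
Let $p=2$, $r\ge2$, $U=\{0,1\}$ and $N\ge N_0$. There are a field $f(x,u,t)=u\widetilde B(t)$ in $\mathcal F_r(d,K)$, with $d\le CR_N$, and an order of examination such that $\log|\TP|\ge cR_N$.
\end{proposition}

\begin{proof}
Take $m,q,\beta,Q$ and $\omega(j)$ from Test 2, and put $\nu=\lfloor N/((m+1)q)\rfloor$ and $J=\nu(m+1)$. Let $\mathbf e_1,\mathbf e_2,v_0,\dots,v_{J-1}$ be an orthonormal basis of $\R^{J+2}$. On $[0,T]$ set
\[
\widetilde B(t)=c_1(\mathbf e_1+t\,\mathbf e_2)+B(t).
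\]
We cut off the factor $t$ smoothly outside $[0,T]$, and take the constant $c_1>0$ so small that \eqref{class} holds. Fix an integer $D>\kappa/c_1$. For large $N$ we have $QD\le q$ and $c_1h>\ep$. The good words are now the concatenations of $\nu$ words
\[
G_j=\big(0^{jD-1}\,1\,0^{q-jD}\big)\,\omega_1(j)^q\cdots\omega_m(j)^q,\qquad1\le j\le Q.
\]
Consider two distinct prefixes of good words, of the same length. If they differ in a completed window, their distance is at least $\mu\sqrt m/2>\ep$. If they have different numbers of ones, it is at least $c_1h>\ep$.

Otherwise they differ only in the current window, where they have indices $j\ne j'$ and equally many ones. Both contain the isolated $1$ of the first block. If they extend past that block, counting ones modulo $q$ shows that their unfinished blocks coincide. They then have equally many complete blocks $1^q$. In either case, the sums of the positions of their ones differ by $(j-j')D$ modulo $q^2$. Since $D\le|j-j'|D<q$, these sums differ by at least $D$. The $\mathbf e_2$ coordinates therefore differ by at least $c_1h^2D>\ep$.

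Any order that examines the prefixes of good words first stores all of them. So $|\TP|\ge Q^\nu$.
\end{proof}

\begin{rmk}[Separation alone is not enough]\label{rmk:packing}
Let $r=p=2$ and $f=uB(t)$, with $u\in\{0,1\}$, orthonormal $v_i$, $J=\lfloor N/q\rfloor$ and $\beta=c_0\tau^2$. The Gilbert--Varshamov construction gives $e^{J/8}$ leaves of the full tree at mutual distance at least $\mu\sqrt J/2\ge c\tau^{5/2}$. If $\tau$ is a large multiple of $\ep^{2/5}$, these are $\exp(cN^{4/5})$ leaves satisfying (P2). By Theorem \ref{upper}, no order stores more than a vanishing fraction of them. So the exponent $2/3$ depends on (P1): a node survives only if all its ancestors did.
\end{rmk}

\section{Conclusion and future work}\label{sec:con}

For the Euler TSA with tolerance $\kappa\Delta t^p$ and at least four controls, we have found the worst-case order of $\log|\TP|$ over $\mathcal F_r(d,K)$, in every dimension. In the setting of \cite{SAF}, the pruning reduces $M^N$ trajectories to at most $\exp(CN^{2/3}(\log N)^{1/6})$ nodes. Neither exponent can be lowered uniformly in the dimension.

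Three questions remain open. First, we do not know the sharp order for the standard ordering with two or three controls. Second, our examples are tuned to the time step, and a fixed system in Hilbert space may have smaller trees. Third, the bound $K$ grows under mesh refinement for semidiscrete PDEs, so estimates uniform in the mesh would have to treat the unbounded linear part separately.

\end{document}
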